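# Proving the Consistency of Spatiotemporal Noise-Contrastive Estimation using Arithmetic and Geometric Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models are often trained by classification, and a basic requirement is that this recovers the data density. Yu et al. (2026) established such a guarantee for Spatiotemporal Noise-Contrastive Estimation (stNCE). Their proof, like those for related methods, first determines the optimal classifier and then converts it into a statement about densities. We give a direct proof. Once the model is written as the data density times a factor $r$, the excess loss at a pair of points compares the arithmetic and geometric means of the two values of $r$. The means agree only when the values do, so $r$ is constant at any minimizer. The proof consists of one subtraction and the AM–GM inequality for two numbers.

## 1 Introduction

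Estimating a density without computing its normalizing constant is a long-standing problem in statistics. Noise-Contrastive Estimation (NCE) [2] does so by classifying data against noise. Conditional NCE [3] classifies the order of a pair made of a data point and its perturbation. Yu et al. [1] apply this idea to data indexed by a corruption level, or *time*, and perturb both position and time. Their main guarantee [1, Theorem 1] is that the resulting stNCE estimator is consistent for every fixed kernel with full support.

Guarantees of this type have been proved with Taylor expansions [3], Bregman divergences [1, 4, 5] and cross-entropies [6, 7]. Each approach is organized around the best possible classifier, although the conclusion concerns only the density.

**Contributions.** We prove the theorem of Yu et al. without this intermediate object. In the right variable, the equality case of AM–GM already says that the model is proportional to the data density. The whole proof is Appendix A.1, and it uses no auxiliary lemma.

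The theorem assumes that empirical minimizers converge to population minimizers. As a separate supplement, we verify this assumption for equicontinuous models by Wald's method [8].

## 2 Background

**Time-dependent energy-based models.** Write $u=(x,t)\in\Omega=\mathbb R^D\times[0,1]$. The model is

$$
p_\theta(x|t)=\frac{\exp(-E_\theta(x,t))}{Z_\theta(t)}>0,\qquad p_\theta(u)=p(t)\,p_\theta(x|t).
$$

The time prior $p(t)$ is a known density. It is positive almost everywhere, since its logarithm enters the loss. The factor $Z_\theta(t)$ may be the exact normalizing constant or a learned positive function. The data density is denoted by $p_d(u)$.

**Spatiotemporal Noise-Contrastive Estimation.** A perturbation kernel $p_n$ defines two probability densities on pairs,

$$
a(u,u')=p_d(u)\,p_n(u'|u),\qquad b(u,u')=p_d(u')\,p_n(u|u').
$$

stNCE separates them using the logit and the logistic loss

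$$
F_\theta(u,u')=\log\frac{p_\theta(u)\,p_n(u'|u)}{p_\theta(u')\,p_n(u|u')},
$$

$$
\mathcal L(\theta)=\iint\Big[a\log\big(1+e^{-F_\theta}\big)+b\log\big(1+e^{F_\theta}\big)\Big]\,du\,du'\in[0,\infty]. \tag{1}
$$

Draw $N$ independent pairs from $a$, and swap them to obtain pairs from $b$. The estimator $\hat\theta_N$ minimizes the resulting empirical loss

$$
\mathcal L_N(\theta)=\frac2N\sum_{i=1}^N\log\big(1+e^{-F_\theta(u_i,u_i')}\big).
$$

**Regularity conditions.** Yu et al. assume unspecified standard conditions under which empirical minimizers converge to population minimizers. We make these explicit.

- **(R1)** There are minimizers $\theta_N$ of $\mathcal L$, possibly random, such that $p_{\hat\theta_N}(x|t)-p_{\theta_N}(x|t)\to0$ in probability at each $(x,t)$.
- **(R2)** Each $p_\theta(x|t)$ is continuous in $(x,t)$.

Condition (R1) is their convergence hypothesis. It holds, for example, when $\hat\theta_N$ converges in probability to a minimizer and the density is continuous in $\theta$. Condition (R2) serves only to pass from almost every point to every point, including those at $t=0$. Appendix A.2 treats models without it.

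## 3 Limitations of current proofs

The existing arguments are short, but each sets up machinery that this theorem does not need.

**Taylor expansions require a variational calculation.** Ceylan and Gutmann [3] perturb the logit in function space. The first-order term locates a critical point, and the second-order term shows that it is the minimizer.

**Bregman divergences require a representation lemma.** Following Gutmann and Hirayama [4], Yu et al. introduce the generator $z\log z-(1+z)\log(1+z)$. They identify the excess loss with its Bregman divergence between exponentiated logits. They then deduce that the logits agree, and cancel the kernel to compare densities. Ryu et al. [5] treat conditional NCE with general convex generators.

**Cross-entropies require passing to posteriors and back.** The argument closest to ours is that of Ma and Collins [6] for ranking NCE, extended to continuous spaces by Singh et al. [7]. It transfers to stNCE. One computes the true posterior of the label, rewrites the loss as an averaged cross-entropy, and applies Gibbs' inequality. One then recovers the density from the equality of posteriors.

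## 4 Proving consistency by comparing two means

**A change of variable.** We describe the model by its multiplicative error

$$
r(u)=\frac{p_\theta(x|t)}{p_d(x|t)}.
$$

A pair $(u,u')$ involves two values of this error. We will see that its excess loss is proportional to the logarithm of their arithmetic mean over their geometric mean. The data density and the kernel supply only the weights, and positive weights do not affect when the two means agree.

**Statistical guarantees.** This observation yields the theorem of Yu et al.

**Theorem 1 (Non-parametric consistency [1]).** *Suppose that $p_\theta(x|0)$ is the known Gaussian density for every $\theta$, that $p_d=p_{\theta^*}$, and that the fixed kernel satisfies $p_n(u'|u)>0$ for all $u,u'\in\Omega$. Under the regularity conditions, at every $(x,t)\in\Omega$,*

$$
p_{\hat\theta_N}(x|t)\to p_{\theta^*}(x|t)\quad\text{in probability as }N\to\infty .
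$$

The proof is in Appendix A.1. The next result is not used in that proof. It gives a checkable condition that replaces both (R1) and (R2).

**Proposition 2 (Equicontinuous models).** *Keep the assumptions of Theorem 1 on the model, data and kernel. In place of the regularity conditions, suppose that the family of functions $(x,t)\mapsto\log p_\theta(x|t)$ is equicontinuous at each point of $\Omega$. Then, almost surely, $p_{\hat\theta_N}(x|t)\to p_{\theta^*}(x|t)$ uniformly on compact sets.*

This covers jointly continuous models with a compact parameter set. It also covers log densities that share a Lipschitz constant on each bounded set. No identifiability or moment condition is required. The proof is in Appendix A.3.

## 5 Choices of perturbation kernels

The calculation in Appendix A.1 treats one pair at a time. It therefore also finds the population minimizers for kernels with Dirac components, which Theorem 1 does not cover. We keep the assumptions on the model and data, including (R2).

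**Temporal kernel.** Take $x'=x$ and $p_n(t'|t)>0$, and integrate over $(x,t,t')$. Minimizers satisfy $r(x,t)=r(x,t')$. Setting $t'=0$ gives $r\equiv1$.

**Spatial kernel.** Take $t'=t$ and $p_n(x'|x)>0$, and integrate over $(x,x',t)$. Minimizers are exactly the models for which $r$ depends on $t$ alone.

**Mixture kernel.** The mixture variant of [1] averages these two losses. Since $\theta^*$ minimizes both, so does every minimizer of the average. Hence $r\equiv1$.

## 6 Discussion

The consistency of stNCE follows from the equality case of AM–GM. The inequality itself is classical. Up to notation, it is the two-term log-sum inequality [9], and the gap it measures is the same quantity that earlier proofs express as a divergence. Applying concavity of the logarithm to a likelihood ratio also goes back at least to Wald [8]. The simplification lies in applying it directly to $r(u)$ and $r(u')$. This removes the optimal classifier, the divergence representation and the conversion back to densities.

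**Limitations and future directions.** The calculation is specific to the logistic loss, whereas the Bregman approach covers a family of losses. As in [1], the kernel is fixed. We do not address kernels updated during training or rates of convergence.

## Appendix A Theoretical results

### A.1 Non-parametric consistency (Theorem 1)

*Proof.* Abbreviate $r=r(u)$ and $r'=r(u')$. Then $e^{F_\theta}=ar/(br')$, so Eq. 1 reads

$$
\mathcal L(\theta)=\iint\Big[a\log\frac{ar+br'}{ar}+b\log\frac{ar+br'}{br'}\Big]\,du\,du'.
$$

At $\theta^*$ we have $r=r'=1$, and $\log(1+z)\le z$ gives $\mathcal L(\theta^*)\le\iint(b+a)=2$. We may therefore subtract. With $w=a/(a+b)$,

$$
\mathcal L(\theta)-\mathcal L(\theta^*)=\iint(a+b)\,\log\frac{w\,r+(1-w)\,r'}{r^{\,w}\,(r')^{1-w}}\;du\,du'. \tag{2}
$$

Full support gives $a,b>0$ almost everywhere. By the weighted AM–GM inequality, the integrand is nonnegative and vanishes exactly when $r=r'$. Thus $\theta$ minimizes $\mathcal L$ if and only if $r(u)=r(u')$ for almost every pair, and hence for every pair by continuity.

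Choose $u'$ at time $0$, where the model and the data are the same Gaussian. This gives $r\equiv1$, so every minimizer has density $p_{\theta^*}$. Substituting $p_{\theta_N}=p_{\theta^*}$ in (R1) proves the theorem. ∎

### A.2 Models without continuity

Eq. 2 does not use (R2). For any measurable model, it shows that $\theta^*$ is a minimizer and that every minimizer satisfies $r(u)=r(u')$ almost everywhere.

**Unique minimizer.** Yu et al. obtain convergence from [10, Theorem 5.7], whose hypotheses make the population minimizer unique. That minimizer must be $\theta^*$. In this case Theorem 1 holds as stated without (R2).

**Exact normalization.** Suppose instead that $Z_\theta(t)$ is the exact normalizing constant. Integrating $r(u)=r(u')$ against $p_d(u')\,du'$ gives

$$
r(u)=\int p_\theta(u')\,du'=1\quad\text{for almost every }u.
$$

Every $p_{\theta_N}$ in (R1) is therefore the true density up to a null set. No more can be required of a general measurable model, because changes on a null set do not affect the loss.

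If continuity, uniqueness and exact normalization are all dropped, the conclusion fails. Doubling $p_{\theta^*}(x|t)$ for all $t>0$ changes neither the loss nor the density at time $0$.

### A.3 Equicontinuous models (Proposition 2)

*Proof.* We use Wald's covering argument [8]. By equicontinuity, the set of points where the family $\{\log p_\theta(x|t)\}$ is bounded is both open and closed. It contains the points at time $0$, so it is all of the connected space $\Omega$. By the Arzelà–Ascoli theorem, the closure $K$ of the family is compact for a metric $d$ of locally uniform convergence.

For $f\in K$, let $\ell_f=2\log(1+e^{-F})\ge0$ be the loss of one sampled pair, with $f$ in place of $\log p_\theta(x|t)$. This loss is continuous in $f$. Define $\mathcal L(f)=\mathbb E\,\ell_f$ and $\mathcal L_N(f)$ accordingly, and put $f^*=\log p_{\theta^*}(x|t)$. Every $f\in K$ is continuous and agrees with $f^*$ at time $0$. The calculation in Appendix A.1 therefore gives $\mathcal L(f)>\mathcal L(f^*)$ whenever $f\ne f^*$.

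Fix such an $f$, and let open balls $B\subset K$ centered at $f$ shrink to it. The variables $\inf_{g\in B}\ell_g$ are measurable because $K$ is separable, and they increase to $\ell_f$. By monotone convergence, one of these balls satisfies

$$
\mathbb E\Big[\inf_{g\in B}\ell_g\Big]>\mathcal L(f^*).
$$

For $\varepsilon>0$, finitely many such balls $B_1,\dots,B_m$ cover the compact set $\{f\in K:d(f,f^*)\ge\varepsilon\}$. The strong law of large numbers holds for nonnegative variables even when the mean is infinite. Hence, almost surely,

$$
\liminf_{N\to\infty}\ \inf_{d(f,f^*)\ge\varepsilon}\mathcal L_N(f)\ \ge\ \min_{j\le m}\mathbb E\Big[\inf_{g\in B_j}\ell_g\Big]\ >\ \mathcal L(f^*)=\lim_{N\to\infty}\mathcal L_N(f^*).
$$

Since $\mathcal L_N(\hat\theta_N)\le\mathcal L_N(\theta^*)$, the estimated log density eventually lies within $\varepsilon$ of $f^*$. Taking $\varepsilon=1,\tfrac12,\tfrac13,\dots$ and exponentiating completes the proof. ∎
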